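# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR AN INTERIOR-POINT METHOD WITH DEPENDENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ralph and Wright that their interior-point method for monotone variational inequalities converges superlinearly with no rank condition on the active constraint gradients. Like them, we assume smoothness, existence of a strictly complementary solution, a second-order condition, and that the iterates have a solution as a limit point. Their Slater condition is not needed. The proof is the classical error estimate for Newton's method, combined with an $O(\mu)$ error bound and an $O(1/\mu)$ bound on the inverse Jacobian, where $\mu$ is the duality measure.

**AMS(MOS) subject classifications.** 90C33, 90C30, 90C51

## 1. Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone, let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and put $\mathcal C=\{z\mid g(z)\le0\}$. The problem of interest is to

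$$\text{find } z\in\mathcal C\text{ with }(z'-z)^T\Phi(z)\ge0\text{ for all }z'\in\mathcal C.\tag{1}$$

Convex programming is the case in which $\Phi$ is a gradient. With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, the Karush–Kuhn–Tucker conditions for (1) read

$$F(w)\triangleq\begin{bmatrix}f(z,\lambda)\\-g(z)-y\\ \Lambda Ye\end{bmatrix}=0,\qquad(\lambda,y)\ge0,\tag{2}$$

where $w=(z,\lambda,y)$, $\Lambda=\operatorname{diag}(\lambda)$, $Y=\operatorname{diag}(y)$, and $e=(1,\dots,1)^T$. Primal-dual methods measure progress by $\mu=\lambda^Ty/m$. Their fast convergence comes from the Newton, or affine-scaling, step $\Delta w$, defined by

$$J(w)\Delta w=-F(w),\qquad J(w)\triangleq DF(w)=\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix}.\tag{3}$$

When the active constraint gradients are dependent, $J$ is singular at the solution. Ralph and Wright [8], extending a method of Wright [12], nevertheless proved superlinear convergence under a constant rank condition, which they removed in [9]. The heart of both papers is the estimate $\Delta w=O(\mu)$. In [9] it is obtained from five auxiliary linear systems, a quadratic program solved by part of an auxiliary step, and several results of [8].

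The simplest other proof of this estimate known to us is due to Wright [13]. It treats nonlinear programs, not necessarily convex, under the Mangasarian–Fromovitz condition, strict complementarity, and second-order sufficiency. It quotes an error bound, determines the sizes of the active and inactive variables, eliminates part of the step, and analyzes the remaining system through a singular value decomposition of the active Jacobian. Vicente and Wright [11] and Yamashita and Yabe [14] study other primal-dual methods for degenerate programs.

Our proof works with the single system (3) and does not split the step. We show, for iterates $w$ near the limit point, that $F$ has a zero $\bar w$ with $\|w-\bar w\|=O(\mu)$ and that $\|J(w)^{-1}\|=O(1/\mu)$. The usual Newton estimate then gives

$$\|w+\Delta w-\bar w\|\le\|J(w)^{-1}\|\;O(\|w-\bar w\|^2)=O(\mu),$$

and so $\Delta w=O(\mu)$. Each of the two bounds takes a few lines. We also derive the convergence theorem from the estimate, so the proof uses no result of [8] or [9].

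The ingredients have precedents. Playing an error bound against a large inverse is familiar from Levenberg–Marquardt and regularized Newton methods; see Yamashita and Fukushima [15], Li et al. [6], and Lee and Wright [5]. Tseng [10] used local error bounds to prove superlinear convergence of path-following methods with nonisolated solutions. We have seen only the abstract of [10], and we claim no priority for this scheme in the interior-point setting. Lemma 3.1 is the argument of Güler and Ye [2], also used in [8]. Error bounds like Lemma 3.3 appear in [3, 4, 8]. The scaling in Lemma 3.4 is standard (compare [9, Lemma 3.3]), and Section 4 follows the fast-step analysis of [8, 12]. Our contribution is to reduce the theorem of [9] to these elementary steps.

## 2. The Algorithm

This section fixes notation, recalls the assumptions and the method of [9], and states the theorem.

### 2.1. Notation and Terminology

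Norms are Euclidean, $\mathcal S$ is the solution set of (2), and $F_1,F_2,F_3$ are the three blocks of $F$. A solution is *strictly complementary* if $\lambda+y>0$. For $\gamma,\beta>0$, let

$$\Omega(\gamma,\beta)=\{w\mid(\lambda,y)\ge0,\ \ \|F_1(w)\|\le\beta\mu,\ \ \|F_2(w)\|\le\beta\mu,\ \ \lambda_iy_i\ge\gamma\mu\text{ for all }i\}.$$

A positive sequence $a_k\to0$ has *Q-order at least* $q$ if $\liminf_k\log a_{k+1}/\log a_k\ge q$. Equivalently, $a_{k+1}=O(a_k^{q'})$ for every $q'<q$ (see Potra [7]). A sequence converges with *R-order at least* $q$ if its errors are bounded by such a sequence. Constants in $O(\cdot)$ never depend on the current point or on the iteration index.

### 2.2. Assumptions

We keep the numbering of [9].

**Assumption 1.** $\Phi$ is monotone and $C^1$, and every $g_i$ is convex and $C^2$.

**Assumption 2.** For all $z$ and all $\lambda>0$, the matrix $D_zf(z,\lambda)$ is positive definite on $\ker Dg(z)$.

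**Assumption 3.** Some $z$ satisfies $g(z)<0$.

**Assumption 4.** Problem (2) has a strictly complementary solution $w^*=(z^*,\lambda^*,y^*)$.

Put $\mathcal B=\{i\mid\lambda_i^*>0\}$ and $\mathcal N=\{i\mid y_i^*>0\}$. These sets partition $\{1,\dots,m\}$.

**Assumption 5.** $D\Phi$ and all $D^2g_i$ are Lipschitz near $z^*$.

**Assumption 6.** If $(z^*,\lambda,y^*)\in\mathcal S$ and the columns of $Z$ form a basis of $\ker Dg_{\mathcal B}(z^*)$, then $Z^TD_zf(z^*,\lambda)Z$ is invertible.

Assumption 2 serves to make the method well defined far from the solution. Neither it nor Assumption 3 enters our proof.

### 2.3. The Algorithm

The parameters satisfy

$$\chi,\kappa,\hat\tau\in(0,1),\quad\bar\alpha\in(0,1],\quad\bar\sigma,\bar\gamma\in(0,\tfrac12),\quad0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,$$

$$\beta_{\min}>0,\quad\beta_{\max}=\beta_{\min}\exp(3/2),\quad0<\rho<\min\{(\bar\gamma/2)^{1/\hat\tau},\,1-\kappa\}.$$

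The method starts from $t_0=0$, $\gamma_0=\gamma_{\max}$, $\beta_0=\beta_{\min}$, and $w^0\in\Omega(\gamma_0,\beta_0)$. It stops if $\mu_k=0$. Otherwise, iteration $k$ proceeds as follows.

**Fast step.** Solve (3) at $w^k$ and set

$$\theta_k=\frac{\mu_k^{\hat\tau}}{\bar\gamma^{t_k}},\qquad\tilde\gamma=\gamma_{\min}+\bar\gamma^{t_k+1}(\gamma_{\max}-\gamma_{\min}),\qquad\tilde\beta=(1+\bar\gamma^{t_k+1})\beta_k.$$

If $\theta_k<1$, find the first $\alpha$ among $(1-\theta_k)\chi^j$, $j=0,1,\dots$, for which $w^k+\alpha\Delta w\in\Omega(\tilde\gamma,\tilde\beta)$. If the duality measure of this point is at most $\rho\mu_k$, accept the point as $w^{k+1}$ and set $(t_{k+1},\gamma_{k+1},\beta_{k+1})=(t_k+1,\tilde\gamma,\tilde\beta)$.

**Safe step** (taken when no fast step is accepted). Choose $\tilde\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$, and solve $J(w^k)d=-F(w^k)+(0,0,\tilde\sigma\mu_ke)$. Set $w^{k+1}=w^k+\alpha d$ for the first $\alpha$ among $\alpha^0\chi^j$ that gives $w^{k+1}\in\Omega(\gamma_k,\beta_k)$ and $\mu_{k+1}\le[1-\alpha\kappa(1-\tilde\sigma)]\mu_k$. Leave $t$, $\gamma$, and $\beta$ unchanged.

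Since $\prod_{j\ge1}(1+\bar\gamma^j)\le\exp(1)$, these rules give

$$\gamma_k=\gamma_{\min}+\bar\gamma^{t_k}(\gamma_{\max}-\gamma_{\min}),\quad\beta_{\min}\le\beta_k\le\beta_{\max},\quad t_k\le k,\quad\mu_k\le\rho^{t_k}\mu_0.\tag{4}$$

In particular, $w^k\in\Omega(\gamma_k,\beta_k)\subset\Omega\triangleq\Omega(\gamma_{\min},\beta_{\max})$ for all $k$.

### 2.4. Convergence of the Algorithm

Under Assumptions 1 and 2, every limit point of the iterates lies in $\mathcal S$ [8, Theorem 3.2]. This global result is not used below. The theorem we prove is [9, Theorem 2.2], with Assumptions 2 and 3 omitted.

**Theorem 2.1.** *Let Assumptions 1, 4, 5, and 6 hold, and let the algorithm generate an infinite sequence $\{w^k\}$ with a limit point $\hat w=(z^*,\hat\lambda,y^*)\in\mathcal S$. Then all but finitely many steps are fast steps, and*

*(i) $\mu_k\to0$ superlinearly, with Q-order at least $1+\hat\tau$;*

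*(ii) $w^k\to\hat w$ superlinearly, with R-order at least $1+\hat\tau$.*

The hypotheses of this theorem are our *standing assumptions*. We write

$$\mathcal S(\delta)=\{w\in\Omega\mid\mu>0,\ \|w-\hat w\|\le\delta\}.$$

Points of this set satisfy $(\lambda,y)>0$ and $\|F(w)\|\le(2\beta_{\max}+m)\mu$.

## 3. The Size of the Affine-Scaling Step

We first examine the limit point and the null space of $J$ there. These two lemmas are the only places where the index sets $\mathcal B$ and $\mathcal N$ appear.

**Lemma 3.1.** *Under the standing assumptions, $\hat w$ is strictly complementary.*

*Proof.* Let $w\in\mathcal S(1)$. Since $f(z^*,\lambda^*)=0$, Assumption 1 gives

$$\begin{aligned}&(z-z^*)^Tf(z,\lambda)-(\lambda-\lambda^*)^T(g(z)-g(z^*))\\&\quad=(z-z^*)^T(\Phi(z)-\Phi(z^*))+\lambda^T[g(z^*)-g(z)-Dg(z)(z^*-z)]\\&\qquad+(\lambda^*)^T[g(z)-g(z^*)-Dg(z^*)(z-z^*)]\ \ge\ 0.\end{aligned}$$

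Because $f(z,\lambda)=O(\mu)$ and $g(z)-g(z^*)=y^*-y+O(\mu)$, the left side equals

$$(\lambda-\lambda^*)^T(y-y^*)+O(\mu)=m\mu-(\lambda^*)^Ty-\lambda^Ty^*+O(\mu).$$

Hence $(\lambda^*)^Ty\le C_1\mu$ for some constant $C_1>0$, and so

$$\gamma_{\min}\mu\,\lambda_i^*\le\lambda_iy_i\lambda_i^*\le C_1\mu\,\lambda_i\quad\text{for all }i.$$

Divide by $\mu$ and let $w\to\hat w$ along a subsequence of the iterates. This yields $\hat\lambda_{\mathcal B}>0$, while $y^*_{\mathcal N}>0$ by definition. ∎

**Lemma 3.2.** *Under the standing assumptions, every $d\in\ker J(\hat w)$ has the form $(0,u,0)$ and satisfies $F(\hat w+d)=0$.*

*Proof.* Let $J(\hat w)d=0$ with $d=(p,u,v)$. By Lemma 3.1, the third block row gives $v_{\mathcal B}=0$ and $u_{\mathcal N}=0$. The other two rows then give

$$Dg_{\mathcal B}(z^*)p=0,\qquad D_zf(z^*,\hat\lambda)p=-Dg_{\mathcal B}(z^*)^Tu_{\mathcal B}.$$

Thus $p=Zq$ with $Z^TD_zf(z^*,\hat\lambda)Zq=0$, and Assumption 6 forces $p=0$. Then $v=-Dg(z^*)p=0$. Finally, $F$ is affine in $\lambda$ for fixed $(z,y)$, so $F(\hat w+d)=F(\hat w)+J(\hat w)d=0$. ∎

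Let $P$ be the orthogonal projector onto $\ker J(\hat w)$. A matrix is injective on the orthogonal complement of its kernel, so there is $c>0$ such that

$$\|d-Pd\|\le c\|J(\hat w)d\|\quad\text{for all }d.\tag{5}$$

By Assumption 5, we can fix a closed ball $U$ about $\hat w$, of radius $\delta_0\le1$, on which $J$ is Lipschitz and

$$\|J(w)-J(\hat w)\|\le1/(2c).\tag{6}$$

Taylor's theorem then gives

$$F(w')-F(w)-J(w)(w'-w)=O(\|w'-w\|^2)\quad\text{for }w,w'\in U.\tag{7}$$

Next come the two bounds announced in the introduction.

**Lemma 3.3.** *Under the standing assumptions, for each $w\in\mathcal S(\delta_0)$ there is $\bar w\in U$ with $F(\bar w)=0$ and $\|w-\bar w\|=O(\mu)$.*

*Proof.* Take $\bar w=\hat w+P(w-\hat w)\in U$, which is a zero of $F$ by Lemma 3.2. The vector $d=w-\bar w$ satisfies $Pd=0$ and $F(w)=\int_0^1J(\bar w+sd)\,d\;ds$. By (5) and (6),

$$\|d\|\le c\|J(\hat w)d\|\le c\|F(w)\|+\tfrac12\|d\|.$$

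Hence $\|d\|\le2c\|F(w)\|=O(\mu)$. ∎

**Lemma 3.4.** *Under the standing assumptions, $J(w)$ is invertible and $\|J(w)^{-1}\|=O(1/\mu)$ for $w\in\mathcal S(\delta_0)$.*

*Proof.* Take any $d=(p,u,v)$ and put $r=(r_1,r_2,r_3)=J(w)d$. Lemma 3.2 implies $\|Pd\|\le\|u\|$. By (5) and (6), we have $\|d\|\le\|u\|+c\|r\|+\frac12\|d\|$, that is,

$$\|d\|\le2\|u\|+2c\|r\|.\tag{8}$$

It remains to bound $u$. Assumption 1 makes $D_zf=D\Phi+\sum_i\lambda_iD^2g_i$ positive semidefinite, so the first two block rows give

$$u^Tv=p^T(D_zf)p-p^Tr_1-u^Tr_2\ge-\|d\|\,\|r\|.$$

The third block row is $y_iu_i+\lambda_iv_i=(r_3)_i$. Square it, discard $\lambda_i^2v_i^2$, divide by $\lambda_iy_i\ge\gamma_{\min}\mu$, and sum over $i$ to get

$$\sum_{i=1}^m\frac{y_i}{\lambda_i}u_i^2\le\frac{\|r\|^2}{\gamma_{\min}\mu}-2u^Tv\le\frac{\|r\|^2}{\gamma_{\min}\mu}+2\|d\|\,\|r\|.$$

Here $y_i/\lambda_i\ge\gamma_{\min}\mu/\lambda_i^2$, and both $\lambda$ and $\mu$ are bounded on $U$. Multiplying by $\mu$ and using (8), we find a constant $C_2$ such that

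$$(\mu\|d\|)^2\le C_2\left(\|r\|^2+\mu\|d\|\,\|r\|\right).$$

Therefore $\mu\|d\|\le(C_2+1)\|J(w)d\|$ for every $d$. ∎

**Theorem 3.5.** *Under the standing assumptions, there is a constant $C$ such that the step (3) satisfies $\|\Delta w\|\le C\mu$ for all $w\in\mathcal S(\delta_0)$.*

*Proof.* Take $\bar w$ from Lemma 3.3. By (3) and (7),

$$J(w)(w+\Delta w-\bar w)=F(\bar w)-F(w)-J(w)(\bar w-w)=O(\mu^2).$$

Lemma 3.4 gives $w+\Delta w-\bar w=O(\mu)$. Since $w-\bar w=O(\mu)$ as well, the result follows. ∎

The saving over [9] comes from the third block row. The splitting in [9, (13)–(16)] separates a Taylor remainder from the first two blocks of the right-hand side but leaves $-\Lambda Ye$ whole. Most of that paper is then spent on the system that remains. Once the remainder is separated from all three blocks, the remaining system has the explicit solution $\bar w-w$.

## 4. Superlinear Convergence

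We show that near $\hat w$ the first trial point of the fast step is accepted, and then that the iterates cannot leave this region.

**Lemma 4.1.** *Under the standing assumptions, there is $\delta\in(0,\delta_0]$ such that, whenever $w^k\in\mathcal S(\delta)$, the fast step is accepted with $\alpha=1-\theta_k$ and*

$$\|w^{k+1}-w^k\|\le C\mu_k,\qquad\tfrac12\theta_k\mu_k\le\mu_{k+1}\le2\theta_k\mu_k\le\rho\mu_k.\tag{9}$$

*Proof.* Put $s=\log\bar\gamma/\log\rho$. Then $0<s<\hat\tau$, because $\rho^{\hat\tau}<\bar\gamma$. From (4) we have $\bar\gamma^{t_k}=\rho^{st_k}\ge(\mu_k/\mu_0)^s$, so

$$\mu_k^{\hat\tau}\le\theta_k\le\mu_0^s\,\mu_k^{\hat\tau-s}.\tag{10}$$

Write $w,\mu,\theta$ for $w^k,\mu_k,\theta_k$. Since $\mu=O(\delta)$ on $\mathcal S(\delta)$, we can make $\mu$ as small as needed by shrinking $\delta$, independently of $k$. By (10) and Theorem 3.5, we may thus assume that $\theta\le\rho/2$ and $w+\Delta w\in U$. Then (3), (7), and Theorem 3.5 give

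$$F(w+\alpha\Delta w)=(1-\alpha)F(w)+O(\mu^2),\qquad0\le\alpha\le1.\tag{11}$$

For $0\le\alpha\le1-\theta$, each component of the third block of (11) is at least $\gamma_{\min}\mu^{1+\hat\tau}-O(\mu^2)>0$. By continuity, $(\lambda,y)$ stays positive along this segment.

Let $w^+=w+(1-\theta)\Delta w$. Averaging the third block of (11) gives $\mu^+=\theta\mu+O(\mu^2)$. Using (11) again, with $w\in\Omega(\gamma_k,\beta_k)$, (4), and $\bar\gamma^{t_k}\theta=\mu^{\hat\tau}$, we obtain for all $i$ and for $j=1,2$ that

$$\begin{aligned}\lambda_i^+y_i^+-\tilde\gamma\mu^+&\ge(\gamma_k-\tilde\gamma)\theta\mu-O(\mu^2)=(1-\bar\gamma)(\gamma_{\max}-\gamma_{\min})\mu^{1+\hat\tau}-O(\mu^2),\\ \tilde\beta\mu^+-\|F_j(w^+)\|&\ge(\tilde\beta-\beta_k)\theta\mu-O(\mu^2)\ge\bar\gamma\beta_{\min}\mu^{1+\hat\tau}-O(\mu^2).\end{aligned}$$

As $\hat\tau<1$, both right sides are positive for small $\mu$, so $w^+\in\Omega(\tilde\gamma,\tilde\beta)$. By (10), $\mu^+=\theta\mu\,(1+O(\mu^{1-\hat\tau}))$, which lies between $\theta\mu/2$ and $2\theta\mu\le\rho\mu$ for small $\mu$. Hence $w^+$ is accepted. The first bound in (9) follows from Theorem 3.5. ∎

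*Proof of Theorem 2.1.* Let

$$E_k=\|w^k-\hat w\|+C\mu_k/(1-\rho).$$

If $E_k\le\delta$, then Lemma 4.1 applies, and (9) gives $E_{k+1}\le E_k$. Since $\hat w$ is a limit point, a subsequence of $\{E_k\}$ tends to zero. Hence $\{E_k\}$ is eventually nonincreasing and tends to zero. Thus $w^k\to\hat w$, and for all large $k$ the step is fast and satisfies (9).

By (9) and (10), $\mu_{k+1}/\mu_k\to0$. This is superlinear convergence, and it implies $|\log\mu_k|/k\to\infty$. Taking logarithms in (9) and using $t_k\le k$, we get

$$\log\mu_{k+1}=(1+\hat\tau)\log\mu_k+O(k).$$

Therefore $\log\mu_{k+1}/\log\mu_k\to1+\hat\tau$, which proves (i). Part (ii) follows from (i), because for large $k$

$$\|w^k-\hat w\|\le\sum_{j\ge k}\|w^{j+1}-w^j\|\le\frac{C\mu_k}{1-\rho}.\qquad∎$$

The proof shows that the Q-order is exactly $1+\hat\tau$. It cannot be strengthened to $\mu_{k+1}=O(\mu_k^{1+\hat\tau})$, since (9) gives $\mu_{k+1}/\mu_k^{1+\hat\tau}\ge\frac12\bar\gamma^{-t_k}\to\infty$.

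## 5. Conclusions

The theorem of Ralph and Wright follows from the ordinary analysis of Newton's method. Strict complementarity and the second-order condition place each iterate near the limit point within $O(\mu)$ of a zero of $F$. Together with monotonicity and the centrality condition $\lambda_iy_i\ge\gamma_{\min}\mu$, they also keep the inverse Jacobian of size $O(1/\mu)$. The quadratic Taylor remainder absorbs this growth.

Neither the rank of the active Jacobian nor a constraint qualification plays any role. Monotonicity is used in Lemmas 3.1 and 3.4, so the argument as given does not cover the nonconvex programs treated in [13].
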